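# When Does Population-Based Training Select the Best Architecture?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generational population-based training gives each of $B$ agents its own architecture, then repeatedly overwrites the $k$ worst agents with copies of the $k$ best. This has been likened to successive halving. However, a copy inherits the luck of its donor as well as its architecture. We determine the quality of the architecture that takes over when returns are Gaussian random walks with noise $\sigma$ and rates drawn from $\mathcal N(0,\tau^2)$. For fixed $k$ and $B\to\infty$, the winner falls short of the best architecture by exactly the speed that copying adds, so the whole long-run benefit of copying is lost. For growing $k$ there is a sharp threshold at $\log_2k=(\sigma/\tau)\sqrt{2\log_2B}$. Above it, the best architecture wins with probability tending to one. When $\log k$ is any fixed fraction of its threshold value, the shortfall has a positive limit, which we give in closed form.

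## 1 Introduction

Population-based training (PBT) trains agents in parallel and periodically replaces weak agents by copies of strong ones (Jaderberg et al., 2017). Wan et al. (2022) extend it to architecture search in BG-PBT. A generation opens with different architectures distilled from a strong earlier agent. During the generation, architectures are copied along with weights and are never mutated. Wan et al. observe that very few survive, and compare this to successive halving (Karnin et al., 2013). Their regret bound excludes architectures, so it says nothing about which ones survive.

The comparison hides a tension. Copying speeds up training, because it preserves lucky progress. But the extra speed goes only to architectures that are already ahead, and it may keep them ahead of better ones. We therefore ask: *how good is the architecture that takes over a generation?*

The main experiments of Wan et al. replace one agent out of eight. To scale this up, one could keep either the number or the fraction of replaced agents fixed. We show that these choices have opposite outcomes. Our contributions are:

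1. For a fixed number of replacements, we prove an **exact cancellation** between the gain from copying and the loss from selecting an inferior architecture.
2. We locate a **sharp threshold** for the number of replacements, and compute the limiting loss below it. Every fixed fraction lies above the threshold.
3. We show that running successive halving before any copying obtains both the best architecture and the full gain.

## 2 Preliminaries

**Problem Setup.** There are $B$ architectures, with independent *rates* $\mu_a\sim\mathcal N(0,\tau^2)$. Each starts with one agent, its *founder*, whose return is $0$. Fix $1\le k\le B/2$. A round has two steps:

- *Train.* Each agent with architecture $a$ adds an independent $\mathcal N(\mu_a,\sigma^2)$ increment to its return.
- *Copy.* The $k$ lowest agents are removed. Each of the $k$ highest is copied once, with its return and architecture.

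Almost surely one architecture, the *winner*, eventually fills the population. Indeed, this happens whenever, for $B$ consecutive rounds, the leader's descendants receive positive increments and all other agents receive negative ones. We study the *shortfall*
$$\Delta=\mu_{\max}-\mu_{\rm winner}$$
as $B\to\infty$, with $\sigma,\tau>0$ fixed.

**The Gain from Copying.** In the *free system*, particles take $\mathcal N(0,1)$ steps, the top $k$ are then duplicated, and none is removed. Let $v_k$ be the asymptotic speed of its highest particle. Lemma A.3 shows that
$$0<v_1\le v_2\le\cdots\longrightarrow v:=\sqrt{2\log2}.$$
It also shows that, for fixed $k$, a population with a single architecture of rate $\mu$ improves at long-run speed $\mu+\sigma v_k+o(1)$. Thus $\sigma v_k$ is the gain from copying.

## 3 Architecture Selection by Copying

### 3.1 Replacing a Fixed Number of Agents

**Theorem 3.1.** *Fix $k$. Then $\Delta\to\sigma v_k$ in probability. Consequently, if $X_t$ is the best return in round $t$, both $\liminf_tX_t/t-\mu_{\max}$ and $\limsup_tX_t/t-\mu_{\max}$ tend to $0$ in probability.*

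So the population improves no faster than one agent with the best architecture, trained alone.

**Intuition.** Take $\sigma=1$ and $\theta=\sqrt{2\log B}/\tau$. About $e^{\theta\delta}$ architectures are worse than the best by $\delta$. Without copying, the luckiest of them is about $\sqrt{2\theta\delta t}-\delta t$ ahead of the best in round $t$. This is largest at $\delta=\theta/(2t)$, where it equals $\theta/2$ for every $t$. The lead therefore passes to better and better architectures at a constant height. A leader that is being copied moves at speed $v_k-\delta$ relative to this height, so the first to escape has $\delta\approx v_k$.

The main difficulty is to exclude a marginal architecture that holds the lead for a long time and then loses it. We do this in App. B.

### 3.2 Replacing a Growing Number of Agents

Let $\Lambda=(2\sigma/\tau)\sqrt{\log2\cdot\log B}$. For $0<\kappa<1/\sqrt2$, define $D(\kappa)$ through the unique $x\in(0,1/3)$ with
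$$\kappa=\frac{2x^2(3-x)}{(1-x^2)^{3/2}},\qquad D(\kappa)=\frac{(1-3x)^2}{(1-x^2)^{3/2}}.$$

**Theorem 3.2.** *Let $k=k(B)\le B/2$.*

1. *If $\log k/\Lambda\to\kappa\in(0,1/\sqrt2)$, then $\Delta\to\sigma vD(\kappa)>0$ in probability.*
2. *If $\liminf\log k/\Lambda>1/\sqrt2$, then $\Pr(\Delta=0)\to1$.*

Thus $D(\kappa)$ is the share of the gain from copying that is lost through the choice of architecture.

| $\kappa$ | $\to0$ | 0.015 | 0.059 | 0.238 | 0.379 | $>1/\sqrt2$ |
|---|---|---|---|---|---|---|
| Share lost | $\to1$ | 0.73 | 0.50 | 0.17 | 0.07 | 0 |

The proof, in App. C, computes the return needed to enter the top $k$. Measured against the best architecture, this cutoff first falls as early luck fades, and then rises as copies accumulate. To leading order, the winner is the best architecture whose founder ever reaches the cutoff.

### 3.3 Comparison Against Successive Halving

Let $B$ be a power of two. In stage $j=0,\dots,\log_2B-1$, successive halving trains each survivor up to a total of $2^j$ rounds and discards the lower half. It uses at most $B\log_2B$ agent-rounds.

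**Proposition 3.3.** *Successive halving returns the best architecture with probability tending to one. For fixed $k$, filling the population with this architecture and then copying gives long-run speed $\mu_{\max}+\sigma v_k+o(1)$.*

## 4 Related Work

**Theory of PBT.** Parker-Holder et al. (2020) and Wan et al. (2022) bound regret against a time-varying black-box function, which abstracts away the inheritance of weights. The closest analysis we know is by Borghi et al. (2026). They derive a mean-field limit for softmax selection and, under time-scale separation, prove convergence toward the fittest hyperparameters. They leave rank-based selection open. In their reduced dynamics the weights equilibrate between selections, so inherited luck disappears.

**Greediness.** Premature takeover is well known empirically (Real et al., 2017; Dalibard and Jaderberg, 2021; Doulazmi et al., 2025). Doulazmi et al. also study the gain from copying weights alone. The general idea of lock-in by early luck is classical (Arthur, 1989). We know of no earlier version of the cancellation law or the threshold.

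**Branching with Selection.** Speeds under rank-based selection are studied by Brunet and Derrida (1997), Bérard and Gouéré (2010), and Groisman and Soprano-Loto (2020). Demircigil and Tomasevic (2025) study a system in which only the top particles branch. These models have no heritable rates. We borrow rank couplings and moment estimates in tubes from this literature. Optimizing over paths whose expected occupancy stays above one is also standard (Mallein, 2015).

## 5 Conclusion & Discussion

In our model, copying selects architectures as well as successive halving does when a fixed fraction of agents is replaced. When a fixed number is replaced, its error cancels its benefit.

**Limitations & Future Work.** The model has constant rates, a common noise level and no hyperparameter changes, and it lets a generation run until takeover. Our asymptotic parameter is $\sqrt{\log B}$, so we make no numerical prediction for $B=8$. We do not treat the critical point $\kappa=1/\sqrt2$, or $k\to\infty$ with $\log k=o(\Lambda)$. In the latter regime both theorems suggest the limit $\sigma v$.

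# Supplementary Material

## A Primer on the Particle System

Rescale so that $\sigma=1$. Put $m=\tau\sqrt{2\log B}$ and $\theta=m/\tau^2$, so that $\Lambda=v\theta$. We use the following terms.

- The *deficit* of architecture $a$ is $\delta_a=m-\mu_a$. The two smallest deficits are $\delta_{(1)}<\delta_{(2)}$.
- An agent's *height* in round $t$ is its return minus $mt$, measured before copying.
- The *cutoff* $b_t$ is the $k$th largest height in round $t$.
- An architecture is *promoted* when its founder first enters the top $k$. The winner must be promoted.

"Whp" means with probability tending to one. Constants $c,C>0$ do not depend on $B$, and we omit integer parts.

A donor keeps its identity, so each agent's height is a random walk with $\mathcal N(-\delta_a,1)$ steps. We continue this walk after removal, and write $Z_a(t)$ for the founder's walk. If $a$ is not promoted before round $t'$, its agents in round $t$ are among the $2^{t-t'}$ walks of a binary tree that extends the founder's path.

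We use four standard results.

- A walk with $\mathcal N(-\delta,1)$ steps, $\delta>0$, satisfies
$$\Pr(\text{it ever rises by }y)\le e^{-2\delta y}.\tag{1}$$
- A $\sqrt n$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with variance proxy $n$ (Boucheron et al., 2013).
- The expected maximum of a binary branching random walk with $\mathcal N(0,1)$ steps is $(v+o(1))n$ in generation $n$ (Biggins, 1976).
- The normalized partial sums of a centred, row-wise i.i.d. array satisfying Lyapunov's condition converge to Brownian motion (Prokhorov, 1956).

### A.1 Founders

Comparing densities gives, for $f\ge0$ and $G\sim\mathcal N(0,\tau^2)$,
$$\mathbb E\sum_af(\delta_a)=\mathbb E\big[e^{\theta G}f(G)\big].\tag{2}$$

**Lemma A.1.** *Whp the following hold.*

*(a) $0<\delta_{(1)}<\delta_{(2)}\le\theta^{-1/2}$, $\ \delta_{(2)}-\delta_{(1)}\ge\theta^{-1.1}$, and $\sum_ae^{-\theta\delta_a}\le\theta$.*

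*(b) For all $a,t$, we have $|Z_a(t)+\delta_at|\le\sqrt{2t(\theta\delta_a+\log(\theta t^2))}$ and $Z_a(t)\le\theta/2+\log\theta$.*

*(c) The best founder has height at least $-\theta^{0.1}t$ for all $t$.*

*Moreover, for each $t$, the expected number of founders above $-\theta^{0.1}t$ is at most $B^{1-c}$.*

*Proof.* By (2), the expected number of nonpositive deficits is $O(1/\theta)$, and the number below $\theta^{-1/2}$ is binomial with diverging mean. The sum in (a) has mean $1$. Classical extreme value theory gives $\theta(\delta_{(2)}-\delta_{(1)})\Rightarrow\mathrm{Exp}(1)$.

For (b), take a union bound over positive deficits. Gaussian tails and (2) bound the first failure probability by $\sum_t2/(\theta t^2)$. By (1) and (2), the second is at most $\mathbb E[e^{-2G\log\theta};G>0]\to0$.

Part (c) is a Gaussian tail bound. The last claim follows from $m+Z_a(t)/t\sim\mathcal N(0,\tau^2+1/t)$. ∎

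Condition on deficits satisfying (a), and let $vt\ge\theta$. Consider the architectures of deficit at least $\delta'$ that are not promoted before round $t'\le t$. By Chernoff's bound with parameter $v$, the expected number of their agents above height $y$ in round $t$ is at most
$$\sum_{\delta_a\ge\delta'}2^{t-t'}e^{v^2t/2-v\delta_at-vy}\le\theta\,2^{-t'}\exp\big(\theta\delta'+v(v-\delta')t-vy\big).\tag{3}$$

**Lemma A.2.** *Suppose $\log k=O(\theta)$, and fix $C_0,C_1$. For every sufficiently small $c_1>0$, whp:*

*(a) before round $c_1\theta$, founders of deficit at most $C_0$ stay below $\theta/4$ and are not promoted;*

*(b) $b_t\ge\theta/2-(t/\theta)\log k-C\log\theta$ for $c_1\theta\le t\le C_1\theta$;*

*(c) no agent of deficit at most $C_0$ is removed in the first $\theta^3$ rounds.*

*Proof.* For $t,y=O(\theta)$ with $mt+y\ge0$, the number of $a$ with $Z_a(t)\ge y$ is binomial, and the logarithm of its mean is
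$$\frac{\tau^2\theta t(\theta-2y)-y^2}{2t(\tau^2t+1)}+O(\log\theta).$$
At most $kt$ agents have been removed. So if the mean exceeds $k\theta^3$, then $b_t\ge y$ with probability $1-O(\theta^{-3})$.

For $t\asymp\theta$ the display equals $\theta(\theta/2-y)/t+O(\log\theta)$, which proves (b). For $y=\theta\min(1/4,\tau/2)$ it is at least $c\theta^2/t-O(\log\theta)$, so $b_t\ge y$ up to round $c_1\theta$. Lemma A.1(b) keeps the founders in (a) below this $y$.

For (c), whp at least $B/3$ founder walks have negative return in each of these rounds. Since $k\theta^3=o(B)$, only agents with negative return are removed. The expected number of such agents with deficit at most $C_0$ is at most $\theta e^{C_0\theta}\sum_t2^te^{-t(m-C_0)^2/2}\to0$. ∎

### A.2 Rank Coupling and the Free System

A configuration *dominates* another if it has at least as many particles above every level. Give particles of equal rank the same noise, using fresh noise for unmatched particles. Domination survives a step if all drifts in the upper system are at least those in the lower. It survives reproduction if each lower particle leaves no more offspring than the upper particle of equal rank.

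An agent in the overall top $k$ is in the top $k$ of any subset containing it. Hence the descendants of any set of agents with deficits at least $\delta$ are dominated by a free system with drift $-\delta$. A free system with fewer than $k$ particles duplicates them all.

For lower bounds we use the **floor principle**. Take the class of agents with deficit at most $\delta$. Suppose that in each round fewer than $k/2$ other agents lie above some floor. Then the class keeps dominating any system with drift $-\delta$ that retains at most $k/2$ particles, all above the floor, and duplicates them. This is because the matched agents lie in the top $k$, so they are copied and not removed. If no other agent lies above the floor, the system may retain $k$ particles.

The *$K$-capped system* is the free system truncated to its top $K$ particles after each duplication. Let $M_n$ and $\underline M_n$ be the highest and $k$th highest positions in round $n$ of the free system started from $k$ particles at $0$.

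**Lemma A.3.**

*(a) From any fixed start, capped or not, every order statistic in round $n$ is sub-Gaussian with variance proxy $n$.*

*(b) There is $v_k$ such that $\mathbb EM_n$ and $\mathbb E\underline M_n$ are both $v_kn+O(\sqrt{n\log(2kn)}+\log k)$, with an absolute constant.*

*(c) $0<v_1\le v_2\le\cdots\to v$.*

*(d) Fix $k$. Started from $K$ particles at $0$, the expected maximum is at most $v_kn+CK$. Started from one particle, the expected $k$th position is $v_kn-o(n)$.*

*(e) Fix $k$. Almost surely, the lower and upper speeds of the $B$-capped system lie in $[v_k-o(1),v_k]$ as $B\to\infty$.*

*Proof.* (a) Sorting, duplicating and truncating are $1$-Lipschitz in the sup norm. So each order statistic is a $\sqrt n$-Lipschitz function of the noise assigned by rank.

(b) Restarting from the top $k$ shows that $\mathbb E\underline M_n$ is superadditive. Put $v_k=\lim\mathbb E\underline M_n/n=\sup\mathbb E\underline M_n/n$. Comparison with $k$ full binary trees gives $v_k\le v$.

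Let $\ell=\lceil\log_2k\rceil$. The system dominates a binary tree of depth $\ell$ grown from its leader, so
$$\mathbb E\underline M_{n+\ell}\ge\mathbb EM_n-v\ell.\tag{4}$$
Hence $\mathbb EM_n\le v_kn+2v\ell$.

After round $n$ there are $k(n+1)$ particles. Dominating the descendants of each separately and using (a),
$$\mathbb EM_{2n}\le2\mathbb EM_n+\sqrt{2n\log(k(n+1))}.$$
Iterating gives $v_kn\le\mathbb EM_n+C\sqrt{n\log(2kn)}$. The bound for $\underline M_n$ follows from (4) when $n>\ell$, and from $\mathbb E\underline M_n\ge-\sqrt{2n\log k}$ otherwise.

(c) Monotonicity follows by coupling, and $v_1\ge\mathbb EM_2/2>0$. If $2^n\le k$, restarting from the leader shows that $nv_k$ is at least the expected maximum of a binary tree of depth $n$.

(d) After $K$ rounds the free system has at least $K$ particles, and the lowest has expectation at least $-CK$. Apply $\mathbb EM_{n+K}\le v_k(n+K)+2v\ell$. For the second claim, grow $k$ particles in $\ell$ rounds and use (b).

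(e) For the upper bound, dominate the descendants of each particle, and use (a), (b) and Borel–Cantelli. For the lower bound, restart from the top $k$ every $n$ rounds, where $k(n+1)\le B$. This gives speed at least $\mathbb E\underline M_n/n$. ∎

### A.3 Lock-in and Growth

**Lemma A.4.** *Suppose $\log k=O(\theta)$, $\delta\ge0$, $g:=v_k-\delta\ge\theta^{-1/2}$ and $\log(k\theta)/g=O(\theta)$. Let $R=A\theta$, where $A$ is large in terms of the implied constants. Fix a round $t\le\theta^2$. Whp the following implication holds for every level $H$. If $b_t\ge H+2R$, and all agents of deficit above $\delta$ have height at most $H$ in round $t$, then the cutoff is at least $H+R$ forever after, and the winner has deficit at most $\delta$.*

*Proof.* Let $K=k(\theta^3+1)$, and start the $K$-capped system from $k$ particles at $0$. Its expected $k$th position is superadditive, and agrees with that of the free system for $\theta^3$ rounds. By Lemma A.3(b), it is therefore at least $(v_k-g/4)n-R/2$ for all $n$. So the $k$th position ever falls below $(v_k-g/2)n-R$ with probability at most $\sum_ne^{-g^2n/32-gR/8}\to0$.

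Call agents of deficit at most $\delta$ *insiders*, and the rest *outsiders*. While the insiders dominate the capped system with drift $-\delta$, their $k$th height in round $t+n$ is at least $H+R+gn/2$. By (1), an existing outsider with architecture $a$ ever reaches this line with probability at most $e^{-(\delta_a+v_1)R}$. These probabilities sum to at most $(\theta+kt)e^{-v_1R}\to0$. By induction only insiders are copied, provided none of their top $K$ is removed.

Lemma A.2(c) ensures this up to round $\theta^3$. In every later round $t'$, a union bound over $B2^{t'}$ walks puts each height within $2t'$ of $-\delta_at'$. A removed insider then lies below at least $B-k$ agents, all of deficit at most $\delta+4$. At most $\theta e^{(\delta+4)\theta}+kt=B^{o(1)}$ of these are outsiders. Its rank among insiders therefore exceeds $K$. ∎

**Lemma A.5.** *Let $0\le\nu\le v$, $\rho=(v^2-\nu^2)/2$, $1\le n\le\theta^{3/2}$ and $N\ge\exp(\theta^{0.9})$. Start $N$ particles at $0$. In each round $j$, duplicate them all, take $\mathcal N(0,1)$ steps, and discard those farther than $\theta^{0.8}$ from $\nu j$. With probability at least $1-\exp(-\theta^{0.7})$, the number retained never exceeds $N\exp(\rho n+3\theta^{0.8})$, and at least $Ne^{\rho n}/\theta$ particles end in $[\nu n,\nu n+1]$.*

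*Proof.* One initial particle has at most $\exp(\rho j+v\theta^{0.8})$ retained descendants in round $j$, in expectation. Markov's inequality gives the upper bound.

Let $Y$ count its descendants ending in the given interval. A Gaussian bridge of length $n$ stays within $\theta^{0.8}-1$ with probability $1-o(1)$, so $\mathbb EY\ge ce^{\rho n}/\sqrt n$. Splitting pairs at their last common ancestor gives $\mathbb EY^2\le(n+1)\exp(\rho n+v\theta^{0.8})\mathbb EY$. Apply Chebyshev's inequality to $N$ independent copies of $Y$. ∎

We call this system a *tube of speed $\nu$*.

*Proof of Proposition 3.3.* In stages with $2^j\le\theta^5$, Lemma A.1 leaves at most $B^{1-c/2}$ founders above the best whp, so it survives. In later stages it leads all others, except with probability at most $B\sum_{t\ge\theta^5}\exp(-\theta^{-2.2}t/4)+o(1)\to0$. The speed follows from Lemma A.3(e). ∎

## B Proof of Theorem 3.1

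Write $u=v_k$. By Lemmas A.1(a) and A.3(e), it suffices to show that the winner's deficit tends to $u$.

**Upper bound.** Fix $\varepsilon>0$. Dominate each architecture by a free system, and take a union bound using Lemma A.3. Whp, in all rounds $t\ge\theta^3$, every agent of deficit above $u+\varepsilon$ lies below $-\varepsilon t/2$, while the best founder lies above $-\varepsilon t/4$. That founder is alive in round $\theta^3$. If it is never removed, it wins. If it is removed, all agents of deficit above $u+\varepsilon$ are removed with it.

**Lower bound.** Put
$$g=\theta^{-0.49},\quad t_0=\frac{\theta}{2u},\quad t_1=t_0+\theta^{0.6},\quad t_2=t_1+2\theta^{0.9},\quad t_3=t_2+\theta^{0.99}.$$
Call an agent *slow* if its deficit exceeds $u-g$, and *fast* otherwise. We show that no promotion occurs after round $t_3$.

For large $C_0$, whp no agent of deficit above $C_0$ has positive height during $[t_0,2t_0]$. Indeed, their expected number in round $t$ is at most $\theta\sup_{\delta>C_0}2^te^{\theta\delta-\delta^2t/2}$.

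Suppose a founder of deficit $\delta\le C_0$ is in the top $k$ in round $t\le2t_0$. Lemma A.2 gives $t\ge c_1\theta$ and height at least $\theta/2-C\log\theta$. Squaring the bound in Lemma A.1(b) gives $(\theta/2-\delta t)^2\le C\theta\log\theta$. Hence
$$\Big|\delta-\frac{\theta}{2t}\Big|\le C\sqrt{\frac{\log\theta}{\theta}}.\tag{5}$$
In particular, no slow founder is in the top $k$ during $[t_1,2t_0]$.

*Step 1: early leads are small.* At most $2kt_0$ architectures are promoted by round $2t_0$. Apply Lemma A.3 at each promotion round $t'$. Whp, for all $n\le2t_0$, the heights of the promoted architecture in round $t'+n$ are at most
$$\theta/2+\log\theta+(u-\delta)n+C\sqrt{n\log\theta}.\tag{6}$$
If $1.1u<\delta\le C_0$, then (5) gives $t'\le t_0-c\theta$, and (6) is below the cutoff throughout $[t_0,2t_0]$. So in this period the top $k$ have deficits at most $1.1u$.

If $\delta\le C_0$ and $t'=t_1-n$, then (5) gives $u-\delta\le C\theta^{-0.4}-cn/\theta$. Maximizing (6) over $n$ shows that all heights in round $t_1$ are at most $\theta/2+\theta^{0.35}$.

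*Step 2: only young slow agents are copied.* Let $\ell=\log^2\theta$. During $[t_0,2t_0]$, agents of deficit at most $1.1u$ include the top $k$ and are not removed. They therefore dominate a free system with drift $-1.1u$, started from the leader of any round $t\ge t_0$.

By Lemma A.3(a,d), whp $b_{t+n}$ is at least that leader's height in round $t$ minus $0.2un$, whenever $n\ge\ell$ and $t+n\le2t_0$. Also whp, every slow copy loses at least $un/2$ over every such interval after its birth. Both statements follow from union bounds over polynomially many events of probability at most $Ce^{-c\ell}$.

Hence every slow agent in the top $k$ during $[t_1,2t_0]$ is *young*, meaning that it is a copy made in the previous $\ell$ rounds. There are at most $K=k\ell$ young agents at a time. The young slow agents are thus dominated by the $K$-capped system with drift $g-u$, started in round $t_1$ from $K$ particles at $\theta/2+\theta^{0.35}$.

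*Step 3: slow agents lose the lead.* Run the dominating system for $J=\theta^{0.1}$ blocks of length $n_0=\theta^{0.8}$. After each block, raise all its particles to their maximum. Excluding drift, the block increments $Y_i$ are i.i.d. By Lemma A.3,
$$\mathbb EY_i\le un_0+CK,\qquad\mathbb E|Y_i-\mathbb EY_i|^3\le Cn_0^{3/2}.$$
The average of the $K$ noises in a round only translates the system, and it is independent of their deviations from that average. Therefore $\operatorname{Var}Y_i\ge n_0/K$.

Lyapunov's ratio is $O(K^{3/2}/\sqrt J)\to0$, and $\sqrt{J\operatorname{Var}Y_i}\gg\theta^{0.44}$. By the invariance principle, whp some centred partial sum is below $-\theta^{0.44}$. The accumulated mean, including drift, is at most $gJn_0+CKJ=O(\theta^{0.41})$. So at the end of some block, every young slow agent lies below $\theta/2-\theta^{0.43}$.

By (1), whp no slow copy ever rises by $\log^2\theta$ from its height in any round up to $\theta^2$. None is therefore copied in the next $\ell$ rounds, after which no young slow agent remains. Consequently the top $k$ are fast throughout $[t_2,2t_0]$.

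*Step 4: fast agents escape.* Let $H=\max(b_{t_2},\theta/2)+\log^2\theta$, so that $H\le b_{t_2}+2\log^2\theta$. All slow agents present in round $t_2$ remain below $H$. For founders this is Lemma A.1(b), and for copies it is the bound just used.

While the top $k$ are fast, the fast agents dominate a free system with drift $g-u$. Whp their $k$th height in round $t_2+n\le\theta^2$ is then at least
$$b_{t_2}+gn-C\sqrt{n\log\theta}.$$
For $n\ge\theta^{0.99}$ this exceeds $H+gn/2$. Since $t_3<2t_0$, induction shows that the top $k$ stay fast until round $\theta^2$. The margin is then much larger than $\theta$, so Lemma A.4 applies.

Thus $b_t>\theta/2+\log\theta$ for all $t\ge t_3$, and Lemma A.1(b) rules out later promotions. By the upper bound, the winner has deficit at most $C_0$. By (5), its deficit is at least $\theta/(2t_3)-o(1)=u-o(1)$. ∎

## C Proof of Theorem 3.2

We use scaled units. *Time* $s$ means round $s\theta/v$, *level* $y$ means height $y\theta$, and *type* $d$ means deficit $vd$. Until App. C.4, assume $\log k/\Lambda\to\kappa\in(0,1]$ and put $\gamma=\sqrt\kappa$.

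On compact sets of positive times and of types, Lemmas A.2(b) and A.1(b) give two bounds, up to $o(1)$. The cutoff is at least $\beta_0(s)$, and founders of type $d$ are at most at level $\psi_d(s)$, where
$$\beta_0(s)=\tfrac12-\kappa s,\qquad\psi_d(s)=\sqrt{2ds}-ds.$$
By (2) and binomial concentration, the number of founders of type at most $d$ above $y$ at time $s$ is whp at least
$$\exp\Big(\Lambda\Big[d-\frac{(y+ds)^2}{2s}-o(1)\Big]\Big),\tag{7}$$
provided the limiting exponent is positive. These founders are alive by Lemma A.2(c).

### C.1 Counting Agents Above a Level

Consider a founder of type $d$ that reaches $\beta_0$ at time $s_1<s$ and doubles from then on. Write $\lambda=d-\kappa$, $L=s-s_1$ and $z=y-\beta_0(s)$, and define
$$U=d-\frac{(\beta_0(s_1)+ds_1)^2}{2s_1}=\kappa-\frac{(1/2-\lambda s_1)^2}{2s_1},\qquad F=U+\frac L2-\frac{(z+\lambda L)_+^2}{2L}.$$
Call $(s,y)$ *$d_1$-sparse* if $z>0$, and $F<\kappa$ for all $d\ge d_1$ and $s_1\in(0,s)$ with $U\ge0$.

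**Lemma C.1.** *For each compact set of $d_1$-sparse points with $s>0$, there is $\eta>0$ such that whp the following holds at all its points. Fewer than $k/2$ agents of type at least $d_1$ lie above $y-\eta$ at time $s$.*

*Proof.* Counting full trees gives the exponent $d+s/2-(y+ds)_+^2/(2s)$. On any compact set of points with $s>0$, this tends uniformly to $-\infty$ as $d\to\infty$. So whp no agent of type above some constant $C_0$ lies above $y-1$.

For a smaller type, let $s_1$ be the first time, from round $c_1\theta$ on, at which the founder exceeds the bound in Lemma A.2(b). It is not promoted earlier. Whp all relevant steps of these $e^{O(\theta)}$ founders are $O(\sqrt\theta)$, so its level at $s_1$ is $\beta_0(s_1)+o(1)$. Lemma A.1(b) then forces $U\ge-o(1)$. Since $z>0$, only $s_1<s$ can contribute.

By Gaussian tails, each architecture and crossing round contribute at most $\exp(\Lambda(F-d+o(1)))$ in expectation, with $F$ evaluated at $y-2\eta$. Now $F$ is continuous and tends to $-\infty$ as $L\to0$. By compactness, $F\le\kappa-c$ for small $\eta$ and large $B$. Sum over architectures using Lemma A.1(a), sum over rounds, and apply Markov's inequality. ∎

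### C.2 The Cutoff Curve

Set $h(s)=0$ for $s\le1/2$. For $s\ge1/2$, define $h$ through a parameter $\varphi\ge0$:
$$p=\cosh\varphi,\qquad q=\sinh\varphi,\qquad s=\frac{e^{2\varphi}}{2p},\qquad h=\frac{q^2e^\varphi}{p}.$$
Differentiation gives $h'(s)=2q$, so $\beta:=\beta_0+h$ is convex. Write $w=s-1/2$. Since $\cosh\varphi\le\cosh2\varphi$, we have $q\le w$, and hence $h\le w^2$.

**Lemma C.2.**

*(a) If $y>\beta(s)$, then $(s,y)$ is $0$-sparse.*

*(b) If $w\ge0$ and $y>\beta_0(1/2)$, then $(s,y)$ is $1$-sparse.*

*(c) If $\alpha_1:=1+\kappa-d_1\ge2\gamma$, $\ w\ge\gamma$ and $z>\alpha_1w-\kappa+\frac18\mathbf 1_{\{\gamma>0.9\}}$, then $(s,y)$ is $d_1$-sparse.*

*Proof.* (a) Since $(z+\lambda L)_+^2=\min_{z'\ge z}(z'+\lambda L)^2$, it suffices to bound $F$ without the positive part, for all $z>h(s)$. Maximizing over $\lambda$ gives
$$F-\kappa\le\frac L2\Big[1-\frac{s_1}{s}\Big(\frac1{2s_1}+\frac zL\Big)^2\Big]=\frac{(1/2-z)^2}{2s}-\frac1{8s_1}-\frac{z^2}{2L}+\frac L2.$$
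This is strictly decreasing in $z\ge0$ and concave in $s_1$. For $s\le1/2$ it is nonpositive at $z=0$. For $s>1/2$, take $z=h(s)$ and $s_1=1/(2p)$, so that $z/L=q$. Both the expression and its derivative in $s_1$ vanish there, so its maximum is $0$.

(b) Suppose $F\ge\kappa$ and $U\ge0$. Put $r=\sqrt{\kappa-U}\le\gamma$, $\ \alpha=1-\lambda$ and $j=1/2-s_1$. Then $L=w+j$ and $z+\lambda L\le\sqrt{L^2-2r^2L}$. Hence
$$z\le\alpha L-r^2-\frac{r^4}{2L},\qquad r^2=\frac{(j+\alpha s_1)^2}{2s_1}\ge\alpha j+\frac{\alpha^2s_1}{2}.\tag{8}$$
If $d\ge1$, this gives $z\le\alpha w\le\kappa w$, that is, $y\le\beta_0(1/2)$.

(c) Again suppose (8) holds, now with $\alpha\le\alpha_1$. If $j\le0$, then $z\le\alpha w-\alpha^2/4$. This is at most $\alpha_1w-\kappa$: directly when $\alpha\ge2\gamma$, and by monotonicity in $\alpha\le2w$ otherwise.

If $j>0$, write $(2s_1)^{-1/2}=1+\xi$. Then $j\le\xi/(1+3\xi/2)$. The identity in (8) gives $\alpha\le2r-\Gamma$, where $\Gamma=2(1-r)\xi+\xi^2$. Therefore
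$$z\le2rw-r^2+\Big[2rj-\Gamma L-\frac{r^4}{2L}\Big].$$
Since $r\le\gamma\le w$, we have $2rw-r^2\le\alpha_1w-\kappa$. We show that the bracket is nonpositive for $r\le0.9$, and below $1/8$ otherwise.

- If $r\le1/2$ and $L\ge2(1-r)$, then $\Gamma L\ge\xi\ge2rj$.
- If $r\le1/2$ and $L<2(1-r)$, then $L\ge r+j$ and $\xi\ge j$ give $\Gamma L\ge2rj-2r^2j+2Lj^2$. Also $2Lj^2+r^4/(2L)\ge2r^2j$.
- If $1/2\le r\le0.9$, use $\Gamma L+r^4/(2L)\ge r^2\sqrt{2\Gamma}$. It suffices that $r^2(2-2r+\xi)(1+3\xi/2)^2\ge2\xi$. The left side is smallest at an endpoint in $r$. At $r=1/2$ it is at least $(1+2\xi)^2/4\ge2\xi$. At $r=0.9$ it is at least $0.162(1+5\xi)(1+3\xi)\ge0.162\cdot14\xi$.
- If $r>0.9$, then $r^2\sqrt{2\Gamma}\ge\xi$. So the bracket is at most $2\xi/(1+3\xi/2)-\xi\le\frac23(\sqrt2-1)^2<\frac18$. ∎

**Lemma C.3.** *Let $\kappa<1/\sqrt2$, let $x$ and $D=D(\kappa)$ be as in §3.2, and let $s_e$ be the time with $\tanh\varphi=x$.*

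*(a) We have $\psi_D(s_e)=\beta(s_e)>0$ and $2Ds_e<1$. For $0\le d<D$, we have $\psi_d<\beta$ everywhere.*

*(b) Let $d_1>D$ be sufficiently close to $D$. Every point strictly above the half-line $T(s)=\beta(s_e)+(1-d_1)(s-s_e)$, $s\ge s_e$, is $d_1$-sparse.*

*Proof.* (a) Substituting $p^2=1/(1-x^2)$ gives
$$2s_e=\frac{1+x}{p(1-x)},\quad h(s_e)=\frac{x^2}{1-x},\quad\kappa s_e=\frac{x^2(3-x)}{(1-x)^2},\quad\zeta:=\sqrt{2Ds_e}=\frac{1-3x}{1-x}.$$
At $s_e$, both $\psi_D$ and $\beta$ have value $\frac12-\frac{2x^2}{(1-x)^2}$ and derivative $\frac{x(1-3x)}{s_e(1-x)^2}$. Since $\psi_D$ is strictly concave and $\beta$ is convex, $\psi_D<\beta$ elsewhere.

For $s\le1/(2D)$ and $d<D$, we have $\psi_d<\psi_D$. Also $\beta(1/(2D))>1/2=\beta(0)$. Convexity then gives $\beta>1/2\ge\psi_d$ at all later times.

(b) On $T$ we have $z=\alpha_1w-Q$ for a constant $Q$. First take $d_1=D$, noting that $D<1$. The inequality $\psi_D(1/2)<\beta(1/2)$ says $\sqrt D<1-\gamma$, so $\alpha_1>2\gamma$. Since $0<2s_e-\zeta<4x/(1-x)$,
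$$Q+\frac\kappa2=\frac{(2s_e-\zeta)^2}{4s_e}<\frac{4\kappa}{3-x}<\frac{3\kappa}2.$$
So $Q<\kappa$. Both strict inequalities persist for $d_1$ near $D$.

Lemma C.2(c) now covers $w\ge\gamma$, because $\gamma<0.9$. If $s_e<1/2+\gamma$, then at $w=\gamma$ the line has $z>\gamma^2\ge h$. Convexity gives $T\ge\beta$ on $[s_e,1/2+\gamma]$, and Lemma C.2(a) covers that interval. ∎

### C.3 Below the Threshold

**Upper bound.** Take $d_1$ as in Lemma C.3(b), close enough to $D$ that $\psi_{d_1}(s_e)>\beta(s_e)+4\eta$ for some $\eta>0$. Fix $d_2\in(d_1,1)$ and a large constant $S$.

By (7), $e^{c\Lambda}$ founders of type at most $d_1$ lie above $\beta(s_e)+3\eta$ at time $s_e$. Start a tube of speed $v$ from $\exp(\theta^{0.9})$ of them, with drift $-vd_1$. Lemmas C.1 and C.3(b) allow the floor principle with floor $T+\eta$. So at time $S$, some agent of type at most $d_1$ lies above $T(S)$.

By (3), all types above $d_2$ stay below $(1-d_2)S+C$ during $[S,S+2]$, where $C$ does not depend on $S$. Grow a binary tree from the agent just found, until it has $k$ particles. This takes time $2\kappa+o(1)<2$, and whp every particle loses at most a constant in level. For large $S$ the floor principle applies, and the cutoff is then at least $(1-d_1)S-C$.

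Since $v_k\to v$, Lemma A.4 applies with $\delta=vd_2$ once $S$ is large. The winner has type at most $d_2$, which can be taken arbitrarily close to $D$. Moreover, the cutoff stays above level $1$ after time $S+2$.

**Lower bound.** Call $(s,y)$ *crowded* if, for every $\eta>0$, whp at least $e^{\Lambda(\kappa-\eta)}$ agents lie above $y$ at time $s$. Let $s_*$ be the time at which $q^2/p=\kappa$.

*The points $(s,\beta(s))$ with $1/2<s<s_*$ are crowded.* Put $s_1=1/(2p)$ and $d=\kappa+p-2q$. Then $U=\kappa-q^2/p>0$. By (7), there are $e^{\Lambda(U-C\eta)}$ founders of type at most $d$ above $\beta_0(s_1)+\eta$ at time $s_1$.

Start a tube of speed $ve^{-\varphi}$ from them, with drift $-vd$. Its scaled slope is $q-\kappa$, so it follows the chord of $\beta$ from $s_1$ to $s$, raised by $\eta$. By convexity it stays above the $0$-sparse floor $\beta+\eta/2$. Its growth exponent is $L(1-e^{-2\varphi})/2=q^2/p$. So it has fewer than $k/2$ particles throughout, and ends with $e^{\Lambda(\kappa-C\eta-o(1))}$. The floor principle proves the claim, using agents of type at most $d$.

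At $s_*$ we have
$$\beta(s_*)=\frac12+\frac{\kappa}{2p}>\frac12,\qquad d=\frac{(p-q)^2}{p}<1.$$
Fix $s_\circ\in(1/2,s_*)$ at which $\beta>1/2$ and $d<1$ still hold.

*The points $(s,\beta(s_\circ))$ with $s\ge s_\circ$ are crowded.* Start a tube of speed $v$ and drift $-v$ from $e^{\Lambda(\kappa-\eta)}$ of the agents just found at time $s_\circ$. This tube is horizontal and loses at most a factor $\theta$ of its particles. The floor $1/2$ is $1$-sparse by Lemma C.2(b), so the floor principle applies.

*If $(s,y)$ is crowded, then for small $\eta$ the cutoff is whp at least $y-C\sqrt\eta$ throughout $[s+3\eta,s+6\eta]$.* As in Lemma C.1, no type above a constant $C_0$ lies above $y-1$. Start from $e^{\Lambda(\kappa-\eta)}$ particles with drift $-vC_0$, and duplicate them all in each round, retaining at most $k$. They number $k$ by time $s+3\eta$. A Gaussian union bound shows that none loses more than $C\sqrt\eta$ by time $s+6\eta$. Apply the floor principle. The constant $C$ is uniform on compact sets.

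Now use a finite grid of times, together with Lemma A.2(b) up to times just beyond $1/2$. The cutoff is at least $\beta-o(1)$ from round $c_1\theta$ until time $s_\circ$. It is at least $1/2+c$ on $[s_\circ,S+2]$, and we have already seen that it exceeds $1$ afterwards.

Consider founders of type at most $D-\varepsilon$. They are not promoted before round $c_1\theta$, by Lemma A.2(a). They are not promoted up to time $s_\circ$, by Lemma C.3(a). They are not promoted later, by Lemma A.1(b). This proves part 1. ∎

### C.4 Above the Threshold

Passing to subsequences, assume $\log k/\Lambda\to\kappa\in(1/\sqrt2,\infty]$. Put $s_e=2\sqrt2/3$ if $\kappa\le1$, and $s_e=1$ otherwise. Let $t_e=s_e\theta/v$. Call agents of all architectures except the best *rivals*. In unscaled units, define the floor
$$f_t=(v-\delta_{(2)})(t-t_e)-\eta\theta.$$

**Claim.** *For small $\eta>0$, whp fewer than $k/2$ rivals lie above $f_t$ in each round $t\in[t_e,2\theta^6]$.*

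At times $s\ge1$, bound (3) applies to rivals not promoted before time $s'$. Their expected number above the floor is at most
$$\exp\big(\Lambda(s_e+\eta-s'/2+o(1))\big).\tag{9}$$
If $\kappa>1$, take $s'=0$ and apply Markov's inequality.

Suppose $\kappa\le1$, and put $s'=1/(2\kappa)-1/20$. Choose $d_0>0$ such that $\psi_d<\beta_0$ on $[0,s']$ for all $d\le d_0$. Whp these types are not promoted before $s'$. Since $1/(4\kappa)\ge1-\kappa$, their exponent in (9) is below $\kappa-0.03+\eta$. For types above $d_0$, (3) gives the exponent $d_0+s_e+\eta-(d_0-o(1))s$. This is negative after some constant time $S$.

For times in $[s_e,S]$, by Lemma C.1 it suffices that the line $y=s-s_e$ be $0$-sparse. On this line,
$$z=(1+\kappa)w-\kappa+(3\kappa/2-s_e).$$
The last term is positive, and exceeds $1/8$ if $\gamma>0.9$. Since $1+\kappa\ge2\gamma$, Lemma C.2(c) covers $w\ge\gamma$. At $w=\gamma$ the line lies above $\beta$, because $h\le w^2$. At $s_e$ we have $\tanh\varphi=1/3$, so
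$$\beta(s_e)=\frac23\big(1-\sqrt2\,\kappa\big)<0.$$
Convexity and Lemma C.2(a) cover the times in between. This proves the claim.

**The best architecture escapes.** By Lemma A.1, the expected number of agents above $-\theta^{0.1}t$ in round $t\le t_e$ is at most $2^tB^{1-c}=o(B/\theta)$. So whp the best founder stays in the upper half and survives to round $t_e$. Its height is then at least $-\theta^{0.6}$ whp.

Grow a binary tree with drift $-\delta_{(1)}$ from this founder, until it has $N=\exp(\theta^{0.9})$ particles. This costs $O(\theta^{0.9})$ in both rounds and height. Then run consecutive tubes of length $n=\theta^{3/2}$ and speed $v-\theta^{-1.2}$. Here $\rho n\asymp\theta^{0.3}$, so each tube supplies $N$ particles to start the next. Whp all the tubes up to round $\theta^6$ succeed.

The tubes have fewer than $k/2$ particles. Since $\delta_{(2)}-\delta_{(1)}\ge\theta^{-1.1}$, they exceed the floor by at least $\theta^{-1.1}(t-t_e)/2$. By the floor principle, the best architecture dominates them.

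By (3), whp no rival exceeds $(v-\delta_{(2)})t+\theta$ in rounds $\theta/v\le t\le2\theta^6$. In round $\theta^6$ the best architecture has an agent at least $\theta^{4.8}$ above this bound. Doubling for $\log_2k=O(\theta^2)$ further rounds costs $O(\theta^2)$ of the lead. It yields $k$ agents that exceed all rivals by at least $2\theta^4$.

Draw a line of slope $-(\delta_{(1)}+\delta_{(2)})/2$ through the middle of this gap. By (1), the probability that one of these $k$ agents or an existing rival ever crosses it is at most $B\exp(-\theta^{2.9})\to0$. While all $k$ agents survive, no rival is copied. If one of them is removed, all rivals are removed with it. In either case the best architecture wins, which proves part 2. ∎
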